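# OPTIMAL SEMI-BLIND COMMUNITY INFERENCE: BEYOND THE NYSTRÖM EXTENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semi-blind community inference labels the hidden nodes of a graph from low-pass signals on a few observed nodes and the edges between observed and hidden nodes. The existing method, a Nyström extension, uses only the hidden rows of the eigenvector equation. We ask what the observed rows are worth. For a two-community stochastic block model with $N^\gamma$ of its $N$ nodes observed, we find the optimal error exponent in two cases. (i) With the original side information, the Nyström extension is optimal. (ii) If the edges *among observed nodes* are also known, it remains optimal as long as it makes more mistakes than there are observed nodes. Past that point the optimal exponent jumps to a larger, closed-form value, which a linear-time method attains. This yields sharp thresholds for exact recovery.

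***Index Terms*—** community inference, hidden nodes, Nyström extension, exact recovery, phase transition

## 1. INTRODUCTION

Low-pass graph signals lie close to the span of a few Laplacian eigenvectors, and so they reveal the communities of the nodes that record them. Wai, Eldar, Ozdaglar and Scaglione [1] showed that this remains true when most nodes are hidden. They also proposed a *semi-blind* method, which labels the hidden nodes by a Nyström extension [4] along the observed–hidden edges. The guarantees in this line of work [1–3] are sufficient conditions, and we know of no lower bound for the semi-blind task.

Sharp recovery thresholds are known for fully observed block models [6, 7], including those with independent edge labels [8] or node side information [9]. Recent work also treats recovery from limited queries [10] and eigenvector approximation from sampled columns [5]. Semi-blind data have a feature absent from these settings. They contain entries of an eigenvector of the *whole* graph, and these entries depend on edges that are never seen. Do such entries say more than which community each observed node belongs to?

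We give a two-part answer. First, with the side information of [1] they do not: no estimator improves on the error exponent of the Nyström extension. Second, they do once the edges among observed nodes are supplied, although none of those edges touches a hidden node. We determine the optimal exponent in this case and show that it is discontinuous. Beyond the discontinuity it exceeds the exponent of every method that uses only the sampled columns of the adjacency matrix.

Several of our tools are borrowed. Refining a rough partition node by node follows [6, 7], and our refinement is a form of multistage interference cancellation [14]. The leave-one-out argument follows [11, 12], and related higher-order eigenvector expansions appear in [13]. The discontinuity resembles the all-or-nothing transition in sparse regression [15].

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf 1_S$ is the indicator vector of $S$. "Whp" means with probability tending to one as $N\to\infty$.

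## 2. SYSTEM MODEL

Fix $a>b>0$ and $0<\gamma<1$. The nodes $\{1,\dots,N\}$ are split into an observed set $O$ of size $n=\lfloor N^\gamma\rfloor$ and a hidden set $H$. The labels $\sigma_i\in\{\pm1\}$ are independent and uniform. Given the labels, pairs of nodes are joined independently, with probability
$$p=\frac{a\log N}{n}\ \text{ within a community},\qquad q=\frac{b\log N}{n}\ \text{ across communities}.$$
We write $\partial u$ for the set of observed neighbors of $u$. Its mean size is of order $\log N$, the critical order for exact recovery. Let $A$ be the adjacency matrix, $d_i$ the degrees and $L$ the Laplacian, and put
$$d=N(p+q)/2,\qquad \Delta=N(p-q)/2 .$$
Let $\mu$ be the second smallest eigenvalue of $L$ and $v_2$ a unit eigenvector for it. We name the communities so that $\langle v_2,\sigma\rangle\ge0$.

An ideal low-pass operator ($\eta=0$ in [1, Definition 1]) produces signals $y^\ell=c_1^\ell\mathbf 1+c_2^\ell v_2+w^\ell$. We take the coefficients to be independent of the graph and the noise $w^\ell$ to be white Gaussian. If the coefficients are revealed, a sufficient statistic for any number of signals on $O$ is
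$$z=\sqrt N\,[v_2]_O+\frac{\theta}{\Delta}\,\xi,\qquad \xi\sim\mathcal N(0,I_n).\tag{1}$$
We treat $z$ as the data, with the noise level $\theta\ge0$ fixed. Our methods will not need the coefficients, because their output partition is invariant under affine maps of $z$. We consider two tasks.

**T2a.** Estimate $\sigma$ from $z$ and $A_{\mathsf{h,o}}$. This is task T2 of [1].

**T2b.** Estimate $\sigma$ from $z$, $A_{\mathsf{h,o}}$ and $A_{\mathsf{o,o}}$. This is the situation when all links of the observed nodes are monitored.

The number of nodes that an estimator mislabels is denoted by $\mathrm{err}$.

## 3. OPTIMAL SEMI-BLIND COMMUNITY INFERENCE

The answers involve two exponents,
$$I_0=\frac{a+b}{2}-\sqrt{ab},\qquad I_1=\frac{a+b}{2}-\sqrt{ab}\;e^{-1/(2\omega^2)},\tag{2}$$
where
$$\omega^2=\tau^2+\theta^2,\qquad \tau^2=\frac{2qNd}{\Delta^2}=\frac{4b(a+b)}{(a-b)^2}.$$
Note that $I_1>I_0$. Below, $\epsilon>0$ is an arbitrary constant. All proofs are in the Appendix.

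### 3.1. The Nyström Extension [cf. T2a]

For $i\in O$, let $\hat\sigma_i$ be the sign of $z_i$ minus the mean of $z$. Extending these signs through $A_{\mathsf{h,o}}$ and rounding gives the *Nyström vote*
$$\hat\sigma_u=\operatorname{sign}\sum_{i\in\partial u}\hat\sigma_i,\qquad u\in H.\tag{3}$$

**Proposition 1.** *The Nyström vote has $\mathrm{err}\le N^{1-I_0+\epsilon}$ whp. If $\theta>0$ and $I_0<1$, every estimator for T2a has $\mathrm{err}\ge N^{1-I_0-\epsilon}$ whp.*

### 3.2. Using the Observed Rows [cf. T2b]

For an observed node $i$, the eigenvector equation reads
$$(d_i-\mu)[v_2]_i=\sum_jA_{ij}[v_2]_j ,$$
and in T2b every $A_{ij}$ in it is known. Each entry of $\sqrt N v_2$ differs from the corresponding label by about $d^{-1/2}$, so the differences at the neighbors of $i$ add up to a quantity of order one. Thus $z_i$ measures the sum of about $d$ labels with *constant* noise, and a single wrong label has a visible effect.

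This suggests the following procedure, in which $\lambda=\log(a/b)$.

1. Compute $\hat\sigma$ as in Section 3.1. Map $z$ affinely to a vector $\hat z$ whose averages on the two groups $\{i\in O:\hat\sigma_i=\pm1\}$ are $\pm1$.
2. For $i\in O$, compute $(d_i-qN)\hat z_i-(A\hat\sigma)_i$. Subtract its average over the group of $i$, and call the result $r_i$.
3. Relabel each $u\in H$ by the sign of
$$\sum_{i\in\partial u}\Big[\lambda\hat\sigma_i+\frac{2}{\omega^2}\,(r_i+\hat\sigma_u)\Big].\tag{4}$$

**Proposition 2.** *If $\theta\ge0$ and $I_0>1-\gamma$, this procedure has $\mathrm{err}\le N^{1-I_1+\epsilon}$ whp.*

The condition $I_0>1-\gamma$ says that the Nyström vote makes fewer than $n$ mistakes. Neither this condition nor the exponent can be improved.

**Proposition 3.** *Let $\theta>0$. Every estimator for T2b satisfies, whp,*

*(i) $\mathrm{err}\ge N^{1-I_0-\epsilon}$ if $I_0<1-\gamma$;*

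*(ii) $\mathrm{err}\ge N^{1-I_1-\epsilon}$ if $I_1<1$.*

The optimal exponent for T2b therefore jumps from $I_0$ to $I_1$ at $I_0=1-\gamma$. For $\theta>0$, and apart from cases of equality, all labels can be recovered whp exactly when
$$\text{T2a: }\ I_0>1;\qquad\qquad \text{T2b: }\ I_1>1\ \text{ and }\ I_0>1-\gamma.\tag{5}$$

The proof of (i) also shows that $I_0$ cannot be beaten using $A_{\mathsf{h,o}}$ and $A_{\mathsf{o,o}}$ without $z$. So the gain requires both the signals and $A_{\mathsf{o,o}}$.

Proposition 2 does not need an ideal filter. Changing each entry of $z$ by $o(1/\Delta)$ changes (4) by $o(\log N)$, which leaves the exponent intact. For the diffusion $(I-L/(2\max_id_i))^M$ used in [1], the low-pass parameter decays exponentially in $M$. Hence one noiseless snapshot, taken $C\log N$ steps after a white Gaussian excitation with $C$ large, attains $I_1$ with $\theta=0$.

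### 3.3. Computation Complexity

The procedure makes a constant number of passes over the known edges. Its cost is $O(N\log N)$ whp, the same order as the Nyström step itself.

## 4. NUMERICAL ILLUSTRATION

We evaluate (2) in the limit $\theta\to0$. For a given graph, $a$ and $b$ are proportional to $n$. By (5), supplying $A_{\mathsf{o,o}}$ multiplies the number of observed nodes needed for exact recovery by $\max\{I_0/I_1,\,1-\gamma\}$.

| $a/b$ | $\to1$ | 2 | 4 | 16 | 100 |
|---|---|---|---|---|---|
| $I_0/I_1$ | 2/3 | 0.60 | 0.55 | 0.58 | 0.80 |

The experiments of [1] use the ratio 16. With that ratio, take $a=2.4$, $b=0.15$ and $n=\lfloor\sqrt N\rfloor$. The Nyström vote then mislabels $N^{0.325+o(1)}$ nodes, whereas the new procedure mislabels none whp.

## 5. CONCLUSION

We have found the optimal error exponent and the exact recovery threshold of semi-blind community inference, with and without the edges among observed nodes. The results concern two communities, and the lower bounds assume an ideal filter and $\theta>0$. We make no optimality claim for data of infinite precision or for the boundary cases of (5).

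## APPENDIX: PROOFS

We write $X\prec Y$, or $X=O_\prec(Y)$, if for all $c,D>0$ we have $\mathbb P(|X|>N^cY)\le N^{-D}$ for large $N$, uniformly in node indices. Put $\delta=d^{-1/2}+n^{-1/2}$. This quantity is polynomially small, and $d/N\prec1/n$.

Let $\bar A=\mathbb E[A\mid\sigma]$, $\tilde A=A-\bar A$ and $\bar L=\mathbb E[L\mid\sigma]$. Let $\bar\sigma$ be the mean label, $t=\sigma-\bar\sigma\mathbf 1$, and $\Pi$ the projector onto $\{\mathbf 1,\sigma\}^\perp$. Finally, let
$$g=-(L-\bar L)\sigma,\qquad\text{so that}\qquad g_w=\sum_j\tilde A_{wj}(\sigma_j-\sigma_w),\quad g\perp\mathbf 1 .$$

We use Bernstein's inequality [16]. If $X_k$ are independent, centered, symmetric matrices of size at most $N$, with $\|X_k\|\le R$ and $\|\sum\mathbb EX_k^2\|\le\nu$, then
$$\mathbb P\Big(\Big\|\sum X_k\Big\|\ge s\Big)\le2N\exp\Big(-\frac{s^2}{2\nu+2Rs/3}\Big).$$
It gives the following bounds.

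- $\bar\sigma\prec N^{-1/2}$ and $\sum_{i\in O}\sigma_i\prec\sqrt n$.
- $d_i-d$, $\|L-\bar L\|$ and $\|g\|_\infty$ are $\prec\sqrt d$, and $\langle g,\sigma\rangle\prec\sqrt{Nd}$.
- Two distinct nodes have $\prec1+d/n$ common neighbors.
- $|\partial w|\prec1$, and whp $\max_w|\partial w|\le C\log N$.

### A. Eigenvector Estimates

**Lemma 1.** *Let $L$ be the Laplacian of any weighted graph with $\|L-\bar L\|\prec\sqrt d$. Then $\mu-qN\prec\sqrt d$, and $v_2$ is a positive multiple of $v=t+x$, where $x=\Pi x$ and $\|x\|\prec\sqrt{N/d}$.*

*Moreover, let $y=\Pi y$ with $\|y\|\prec\sqrt{N/d}$, let $\mu_0\in\mathbb R$, and put $h=(L-\mu_0)(t+y)$. Then*
$$\mu-\mu_0\prec|\langle v,h\rangle|/N,\qquad \|x-y+\Pi h/\Delta\|\prec d^{-3/2}\|h\|.$$

*Proof.* We have $\bar L\mathbf 1=0$ and $\bar Lt=qNt$. On the range of $\Pi$, the eigenvalues of $\bar L$ are $d\pm\Delta\bar\sigma$. Weyl's inequality gives the bound on $\mu$. Since $d-qN=\Delta$, the operator $S=\Pi(L-\mu)\Pi$ equals $\Delta(I+O_\prec(d^{-1/2}))$ on that range. Hence $v_2$ is not in that range, and it has the stated form. The bound on $x$ follows from $Sx=-\Pi(L-\bar L)t$.

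Next, $\mu-\mu_0=\langle v,h\rangle/\langle v,t+y\rangle$, and the denominator is $(1+o(1))N$. Finally,
$$S(x-y)=-\Pi h+(\mu-\mu_0)y,$$
and the last term has norm $\prec\|h\|/\sqrt d$. ∎

For our graph, row $i$ of the eigenvector equation is
$$(d_i-\mu)x_i=\mu t_i-(L\sigma)_i+(Ax)_i=g_i+(\mu-qN)t_i+(Ax)_i.\tag{6}$$

**Lemma 2.** *We have $\mu-qN\prec1$, $\|x\|_\infty\prec d^{-1/2}$ and $\|Ax\|_\infty\prec1$. For $i\in O$,*
$$(Ax)_i=\frac{qN}{\Delta}\sigma_i+f_i+O_\prec(\delta),\qquad f_i=\frac1\Delta\sum_{w,j\in H}A_{iw}\tilde A_{wj}(\sigma_j-\sigma_w).\tag{7}$$

*Proof.* Apply Lemma 1 with $y=0$ and $\mu_0=qN$, so that $h=-g$. It gives $\mu-qN\prec1$ and $\|\rho\|\prec\sqrt N/d$, where $\rho=x-\Pi g/\Delta$.

Let a superscript $(i)$ refer to the graph in which every $A_{ij}$ is replaced by $\bar A_{ij}$, and put $E=L-L^{(i)}$. If $y$ is independent of row $i$ given $\sigma$, Bernstein's inequality gives
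$$\|Ey\|\prec\sqrt d\,\|y\|_\infty,\qquad(\tilde Ay)_i\prec\sqrt p\,\|y\|+\|y\|_\infty.\tag{8}$$
Apply Lemma 1 with $y=x^{(i)}$ and $\mu_0=\mu^{(i)}$, so that $h=Ev^{(i)}$. This yields
$$\|x-x^{(i)}\|\prec d^{-1/2}(1+\|x^{(i)}\|_\infty),$$
and in particular $\|x^{(i)}\|_\infty\prec1+\|x\|_\infty$. Row $i$ of $\tilde A$ has norm $\prec\sqrt d$, and $\bar Ax=-px$. Hence (8) gives $(Ax)_i\prec1+\|x\|_\infty$. Inserting this in (6) proves both sup-norm bounds.

Since $g=g^{(i)}-E\sigma$, the same application of Lemma 1 now gives
$$\|\rho-\rho^{(i)}\|\le\|Ex^{(i)}\|/\Delta+O_\prec(1/d)\prec1/d .$$
Also $\|\rho^{(i)}\|\prec\sqrt N/d$ and $\|\rho^{(i)}\|_\infty\prec d^{-1/2}$. By (8), $(\tilde A\rho)_i\prec d^{-1/2}$, so $(Ax)_i=(\tilde A\Pi g)_i/\Delta+O_\prec(\delta)$.

We may replace $\tilde A\Pi g$ by $Ag$ here. Indeed, $g-\Pi g=t\langle g,\sigma\rangle/\|t\|^2$, $(\tilde At)_i\prec\sqrt d$, and $(\bar Ag)_i\prec p\sqrt{Nd}\prec d\delta$.

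It remains to split $(Ag)_i=\sum_{w,j}A_{iw}\tilde A_{wj}(\sigma_j-\sigma_w)$.

- The terms with $w\in O$ contribute $\prec|\partial i|\,\|g\|_\infty\prec\sqrt d$.
- Those with $w\in H$ and $j\in O\setminus\{i\}$ contribute $\prec\sqrt d$, by Bernstein's inequality given row $i$.
- Those with $w\in H$ and $j=i$ contribute $qN\sigma_i+O_\prec(d\delta)$.

The remaining terms sum to $\Delta f_i$. ∎

### B. Upper Bounds

**The Nyström vote.** We have $\sqrt Nv_2=cv$ with $c=1+O_\prec(1/d)$. By Lemma 2, whp $z_i=\sigma_i+o(1)$ uniformly, so all observed labels are correct. We may therefore analyze (3) with the true observed labels. The votes are then independent given $\sigma$. For labels that are nearly balanced on $O$, each vote is wrong with probability at most
$$\mathbb E\Big[\prod_{i\in\partial u}e^{-\lambda\sigma_u\sigma_i/2}\,\Big|\,\sigma\Big]\le\exp\sum_{i\in O}\big(\sqrt{pq}-\bar A_{ui}\big)=N^{-I_0+o(1)}.\tag{9}$$
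Markov's inequality proves the first claim of Proposition 1.

**Proof of Proposition 2.** *Step 1: the residuals.* By (6) and Lemma 2, $x_i=g_i/\Delta+O_\prec(1/d)$. The average of $g_i$ over either observed group is $\prec\sqrt{d/n}$. Therefore
$$\hat z_i=\alpha+\beta\Big(\sigma_i+x_i+\frac{\theta\xi_i}{c\Delta}\Big),\qquad |\alpha|+|\beta-1|\prec\delta d^{-1/2}.$$
Equation (6) can be rewritten as $(d_i-\mu)(\sigma_i+x_i)=(A\sigma)_i+(Ax)_i-\mu\bar\sigma$. Combining this with (7) and $d_i-qN=\Delta+O_\prec(\sqrt d)$ gives
$$(d_i-qN)\hat z_i-(A\hat\sigma)_i=C_{\sigma_i}+\zeta_i+(A(\sigma-\hat\sigma))_i+O_\prec(\delta),$$
where $\zeta_i=f_i+\theta\xi_i$ and $C_{\sigma_i}$ depends on $i$ only through $\sigma_i$.

The group averages of $\zeta_i$ are $\prec n^{-1/2}$, by Bernstein's inequality given $A_{\mathsf{h,o}}$. Those of $(A(\sigma-\hat\sigma))_i$ are $\prec(1+N^{1-I_0})/n$, which is polynomially small because $I_0>1-\gamma$. Hence, for $i\in\partial u$ and up to a polynomially small error,
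$$r_i+\hat\sigma_u=\sigma_u+\zeta_i+\sum_{w\in H\setminus\{u\}}A_{iw}(\sigma_w-\hat\sigma_w).\tag{10}$$

*Step 2: interference.* Condition on $\sigma$ and $\partial u$, and put $k_w=|\partial w\cap\partial u|$. As in (9), a hidden node $w\ne u$ has both $k_w>0$ and a wrong vote with probability at most $|\partial u|\,pN^{-I_0+o(1)}$. These events are independent, and their probabilities sum to at most $N^{1-\gamma-I_0+o(1)}$. Also $\mathbb P(k_w\ge k)\le(p|\partial u|)^k$.

By a union bound, whp the last term of (10), summed over $i\in\partial u$, is $O(1)$ for all $u$. So (4) equals $\sigma_u\Lambda_u+O(1)$, where
$$\Lambda_u=\sum_{i\in\partial u}\Big[\lambda\sigma_u\sigma_i+\frac2{\omega^2}(1+\sigma_u\zeta_i)\Big].$$

*Step 3: the exponent.* Given $\sigma$ and $A_{\mathsf{h,o}}$,
$$\sum_{i\in\partial u}f_i=\frac1\Delta\sum_{\{w,j\}\subset H}\tilde A_{wj}(\sigma_j-\sigma_w)(k_w-k_j)$$
is a sum of independent centered terms of size $\prec1/d$. Restrict to the event that the bounds on labels, degrees and common neighbors hold for $(\sigma,A_{\mathsf{h,o}})$. On it, $\sum_{w\in H}k_w^2=(1+o(1))d|\partial u|$. The variance of the sum is therefore at most
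$$(1+o(1))\frac{2qN}{\Delta^2}\sum_{w\in H}k_w^2=(1+o(1))\tau^2|\partial u|.$$
A centered Bernoulli($q$) variable $Y$ satisfies $\log\mathbb Ee^{sY}\le q(e^s-1-s)$. It follows that
$$\mathbb E[e^{-\Lambda_u/2}\mid\sigma,A_{\mathsf{h,o}}]\le\prod_{i\in\partial u}\exp\Big(-\frac{\lambda\sigma_u\sigma_i}2-\frac1{2\omega^2}+o(1)\Big).$$
Averaging the right side over $\partial u$ as in (9) gives at most $N^{-I_1+o(1)}$. Markov's inequality completes the proof. ∎

### C. Lower Bounds

It suffices to treat small $\epsilon$ and deterministic estimators.

**Proof of Proposition 3(i).** Call a hidden node *tied* if it has exactly $\lfloor\frac12\sqrt{ab}\log N\rfloor$ observed neighbors in each community. By Stirling's formula this has probability $N^{-I_0+o(1)}$, so whp there are $K\ge N^{1-I_0-\epsilon}$ tied nodes.

Given the observed labels and the side information, the tied nodes have independent labels, each equal to $1$ with probability $\frac12+o(1)$. Without $z$, an estimator therefore errs on fewer than $K/4$ of them with probability at most $e^{-K/10}$.

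Whp $z\in[-N,N]^n$, and its conditional density is at most $(\Delta/\theta)^n$. Comparing $z$ with an independent uniform point of this cube gives
$$\mathbb P\big(\mathrm{err}<N^{1-I_0-\epsilon}/4\big)\le o(1)+(2N\Delta/\theta)^n\exp\big(-N^{1-I_0-\epsilon}/10\big).$$
This tends to zero if $\epsilon<1-\gamma-I_0$. ∎

For the other two bounds we flip one label and conceal the flip by changing unseen edges.

Let $\Omega=(\sigma,A,z)$, with density $P$. A *move* at a hidden node $u$ with $\sigma_u=1$ is a random map $(\sigma,A)\mapsto(\sigma',A')$ that flips $\sigma_u$ and keeps the other labels and the side information. It does not look at $z$. Let $Q$ be its transition probability and $Q'$ that of a reverse move. Define the Metropolis–Hastings ratio
$$R_u=\frac{P(\sigma',A',z)\,Q'(\sigma',A';\sigma,A)}{P(\sigma,A,z)\,Q(\sigma,A;\sigma',A')},$$
with $R_u=0$ if the move cannot be made.

**Lemma 3.** *Suppose that whp at least $K\ge N^{2\epsilon}$ nodes have $\mathbb E[R_u\mid\Omega]\ge N^{-\epsilon}$. Then every estimator has $\mathrm{err}>KN^{-2\epsilon}$ whp.*

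*Proof.* Let $k=KN^{-2\epsilon}$. A move leaves the estimator's input unchanged, so
$$\mathbb E\big[R_u;\ \mathrm{err}\le k,\ u\text{ correct}\big]\le\mathbb P(\mathrm{err}\le k+1,\ u\text{ wrong}).$$
Summing over $u$ gives $(K-k)N^{-\epsilon}\big(\mathbb P(\mathrm{err}\le k)-o(1)\big)\le k+1$. ∎

Our moves and their reverses have the following form.

1. Flip $\sigma_u$, and redraw the pairs between $u$ and $H$ according to the new label.
2. In each of several disjoint *blocks* of cross-community pairs avoiding $u$, change the number $X$ of edges to $X+k$ by uniformly random additions or deletions.

The blocks and the numbers $k$ depend only on $A_{\mathsf{h,o}}$ and the labels other than $\sigma_u$. The reverse move uses $-k$.

The first step contributes the factor $(1+o(1))\prod_{i\in\partial u}e^{-\lambda\sigma_i}$ to $R_u$. Each block contributes $\mathrm{Bin}(X+k)/\mathrm{Bin}(X)$, where $\mathrm{Bin}$ is the binomial law of $X$. The next lemma gives the remaining factor, which comes from $z$. Put
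$$\chi=\sum\pm(\sigma_w-\sigma_j)(\mathbf 1_w-\mathbf 1_j),\qquad\psi=2\cdot\mathbf 1_{\partial u}+\chi_O+(A\chi)_O/\Delta,$$
where the sum runs over the pairs $wj$ changed in the second step, with sign $+$ for additions.

**Lemma 4.** *Suppose that the second step changes $\prec d$ pairs, that each node lies in $\prec1$ of them, and that $\prec1$ of them meet $O$. Then*
$$\log\frac{P(z\mid\sigma',A')}{P(z\mid\sigma,A)}=-\frac{\langle\xi,\psi\rangle}{\theta}-\frac{\|\psi\|^2}{2\theta^2}+O_\prec(\delta).$$

*Proof.* The observed rows of $A$ form a matrix with row sums $\prec d$ and column sums $\prec1$, hence with norm $\prec\sqrt d$. So $\|\psi\|\prec1$. Since the move is independent of $\xi$, it suffices to show that
$$\big\|\Delta\sqrt N\,[v_2'-v_2]_O+\psi\big\|\prec\delta.\tag{11}$$

The move changes a star at $u$ and a graph of maximum degree $\prec1$. The redrawn row obeys the usual Bernstein bounds. Thus $\|L'-\bar L'\|$ and $\|g'\|_\infty$ are $\prec\sqrt d$.

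Apply Lemma 1 to $(L',\sigma')$ with $\mu_0=\mu$ and $y=\Pi'x=x+2x_ut'/\|t'\|^2$. Then
$$h=(L'-\mu)t'-(L-\mu)t+(L'-L)x+(L'-\mu)(y-x).$$
By Lemma 2 we can write $h=\chi+h^1+h^2$, where:

- $h^1$ is $\prec\sqrt d$ at $u$, is $\prec1$ at the old and new neighbors of $u$, and vanishes elsewhere;
- $h^2$ is $\prec d^{-1/2}+d/N$ at the endpoints of pairs changed in the second step, and is $\prec d/N$ elsewhere.

In particular $\|h\|\prec\sqrt d$ and $\|h\|_1\prec d$. Both $\|h^2\|$ and $\|h-\Pi'h\|$ are $\prec1+d/\sqrt N$. Lemma 1 therefore gives
$$\|x'-x+(\chi+h^1)/\Delta\|\prec1/d+N^{-1/2}.\tag{12}$$
Consequently $\|x'-x\|\prec d^{-1/2}$ and $\|v'\|_\infty\prec1$, so $\mu'-\mu\prec\|h\|_1/N\prec1/n$.

We will use the following consequence of $\|\cdot\|^2\le\|\cdot\|_1\|\cdot\|_\infty$ and the bound on column sums:

$(*)$ If $\|y\|_1\prec d$ and $(Ay)_i\prec1+d/n$ for all $i$ in a set $U\subseteq O$, then $\|(Ay)_U\|\prec d\delta$.

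By the bound on common neighbors, $(*)$ applies to $h^1$ with its entry at $u$ removed. That entry contributes $\prec\sqrt d$ to $\|(Ah^1)_O\|$. So $\|(Ah^1)_O\|\prec d\delta$, and (12) yields
$$\big\|\big(A(x'-x)+A\chi/\Delta\big)_O\big\|\prec\delta.$$

Now subtract the first form of (6) for the two graphs. For $i\in O$ we have $(L'\sigma'-L\sigma)_i=2A_{iu}+\chi_i$ and $\mu't_i'-\mu t_i\prec1/n$. The $\prec1$ changed pairs that meet $O$ add further terms of size $\prec d^{-1/2}$. Since $d_i-\mu=\Delta(1+O_\prec(d^{-1/2}))$, we obtain
$$\|\Delta(x'-x)_O+\psi\|\prec\delta.$$

Finally, $\Delta\|(t'-t)_O\|\prec n^{-1/2}$. The quantity $\|v\|^2=N(1-\bar\sigma^2)+\|x\|^2$ changes by $\prec\sqrt N/d$. Hence $c=\sqrt N/\|v\|$ changes by $\prec1/(d\sqrt N)$, which contributes $\prec\sqrt{n/N}\prec\delta$ to (11). ∎

Fix $T\subset H$ of size $\lfloor N^{1-\epsilon}\rfloor$, and let $T_+$ be its nodes with label $1$. For $i\in O$, put $p_i=p$ if $\sigma_i=1$ and $p_i=q$ otherwise.

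**Lemma 5.** *Given $\sigma$, let $(\phi_i)_{i\in O}$, with values in $(-\infty,\infty]$, be independent of the edges between $T$ and $O$. Suppose that the measure with mass $p_i/\log N$ at each $\phi_i$ converges weakly, in probability, to a measure $\pi$ on $\mathbb R$. Suppose also that $e^{-\phi/2}\pi(d\phi)$ is symmetric about $0$ and has mass $\frac{a+b}2-I$, where $I<1-3\epsilon$. Then whp at least $N^{1-I-3\epsilon}$ nodes $u\in T_+$ satisfy*
$$\Phi_u:=\sum_{i\in\partial u}\phi_i\le\frac\epsilon2\log N .$$

*Proof.* Condition on $\sigma$ and $\phi$. For a large constant $B$, replace the probabilities $p_i$ of the edges at $u$ by
$$p_i'=p_i\,e^{-\phi_i/2}\,1\{|\phi_i|\le B\}.$$
Under the new law, $\Phi_u$ has mean $o(\log N)$ by symmetry, and it has variance $O(\log N)$. Whp under the new law, the likelihood ratio of the old law to the new one is
$$\exp\Big(\Phi_u/2-\sum_i(p_i-p_i')+o(1)\Big).$$
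For large $B$ it follows that $|\Phi_u|\le\frac\epsilon2\log N$ has probability at least $N^{-I-\epsilon}$ under the old law. These events are conditionally independent over $u\in T_+$, which proves the claim. ∎

**Proof of Proposition 3(ii).** Let $u\in T_+$. For $i\in\partial u$ and $s=\pm1$, take the block of pairs $wj$ in $H\setminus T$ with
$$\sigma_w=s=-\sigma_j,\qquad\partial w\cap\partial u=\{i\},\qquad\partial j\cap\partial u=\emptyset.$$
These blocks are disjoint. Let $X_{is}$ be the number of edges in the block and $m_{is}$ its mean given $\sigma$ and $A_{\mathsf{h,o}}$.

In this proof, $\simeq$ denotes equality up to $O_\prec(\delta+N^{-\epsilon})$. Each $m_{is}$ is of order $d^2$, and
$$\frac{m_{i+}+m_{i-}}{\Delta^2}\simeq\frac{qNd}{2\Delta^2}=\frac{\tau^2}4 .$$
Choose $k_{is}=-s\lfloor\kappa m_{is}\rfloor$, where $\kappa=4/(\omega^2\Delta)$. In each block, $O(d)$ pairs are drawn from a pool in which any one node meets a fraction $\prec1/d$. So Lemma 4 applies.

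For $i\in\partial u$ we have $(A\chi)_i=\sum_s2sk_{is}$ exactly. Hence
$$\psi_i\simeq2-2\tau^2/\omega^2=2\theta^2/\omega^2 .$$
The other observed rows, restricted to $H\setminus T$, are independent of $\chi$ given $\sigma$ and $\partial u$. Bernstein's inequality and $(*)$ then give $\|\psi_{O\setminus\partial u}\|\prec\delta$. By Lemma 4, the logarithm of the factor from $z$ is
$$\simeq\sum_{i\in\partial u}\Big(-\frac{2\theta\xi_i}{\omega^2}-\frac{2\theta^2}{\omega^4}\Big).$$

For the blocks, $k$ and $X-m$ are $\prec d$. Multiplying ratios of consecutive binomial probabilities gives
$$\log\frac{\mathrm{Bin}(X+k)}{\mathrm{Bin}(X)}\simeq-\frac{k(X-m)+k^2/2}{m}.$$
Define $f_i'$ as in (7), with $H\setminus T$ in place of $H$. The terms of $f_i'$ outside the two blocks of $i$ have total variance $\prec\delta^2$, so
$$f_i'\simeq-\frac2\Delta\sum_ss\,(X_{is}-m_{is}).$$
The two blocks of $i$ therefore contribute $-2f_i'/\omega^2-2\tau^2/\omega^4$ to $\log R_u$. Collecting all the factors,
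$$\log R_u\simeq-\sum_{i\in\partial u}\phi_i,\qquad\phi_i=\lambda\sigma_i+\frac2{\omega^2}(1+f_i'+\theta\xi_i).$$
By Markov's inequality and a union bound, whp $\mathbb E[R_u\mid\Omega]\ge\frac12e^{-\Phi_u}$ for every $u\in T_+$.

The $\phi_i$ do not involve edges at $T$. Given typical $\sigma$ and $A_{\mathsf{h,o}}$, each $f_i'$ has variance tending to $\tau^2$, and any two have covariance $\prec\delta^2$. Apply the Lindeberg central limit theorem to pairs, followed by Chebyshev's inequality. This gives the convergence required in Lemma 5, with
$$\pi=\frac a2\,\mathcal N\Big(\lambda+\frac2{\omega^2},\frac4{\omega^2}\Big)+\frac b2\,\mathcal N\Big(-\lambda+\frac2{\omega^2},\frac4{\omega^2}\Big).$$
Completing the square,
$$e^{-\phi/2}\pi=\frac{\sqrt{ab}}2\,e^{-1/(2\omega^2)}\Big[\mathcal N\Big(\lambda,\frac4{\omega^2}\Big)+\mathcal N\Big(-\lambda,\frac4{\omega^2}\Big)\Big].$$
Thus $I=I_1$, and Lemmas 5 and 3 give $\mathrm{err}\ge N^{1-I_1-5\epsilon}$ whp. ∎

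**Proof of the lower bound in Proposition 1.** In T2a a move may change $A_{\mathsf{o,o}}$. For $i\in\partial u$, take the block
$$\{ij:\ j\in O\setminus\partial u,\ \sigma_j=-\sigma_i\},\qquad\text{with }k=-\sigma_i .$$
Let $j(i)$ be the other endpoint of the changed pair. Then $\chi=2\sum_i(\mathbf 1_{j(i)}-\mathbf 1_i)$, so $\psi$ is within $O_\prec(1/d)$ of $2\sum_i\mathbf 1_{j(i)}$ in norm.

Given $\sigma$ and $\partial u$, and given that the move can be made, the $j(i)$ are independent and uniform on sets of size about $n/2$. For any $D$, outside an event of probability $N^{-D}$, there are therefore only boundedly many coincidences among them. Likewise there are only boundedly many edges inside $\partial u$. By Lemma 4, the factor from $z$ is then at least
$$c_D\prod_{i\in\partial u}W_{j(i)},\qquad W_j=\exp(-2\xi_j/\theta-2/\theta^2),$$
for a constant $c_D>0$. The $W_j$ are independent with mean one.

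Fix a small $\epsilon'>0$, and choose $B'\geq1$ with $\mathbb E\min(W_j,B')>1-\epsilon'$. Call $i\in O$ *regular* if both of the following hold.

- Its number of observed neighbors in the opposite community is within a factor $1\pm\epsilon'$ of $qn/2$.
- The average of $\min(W_j,B')$ is at least $1-\epsilon'$ over those neighbors, and also over its observed non-neighbors in that community.

Since $qn\to\infty$, whp all but $o(n)$ observed nodes are regular. Put $\phi_i=\lambda\sigma_i$ for regular $i$, and $\phi_i=\infty$ otherwise. Lemma 5 applies with $I=I_0$, since $\pi$ has mass $a/2$ at $\lambda$ and mass $b/2$ at $-\lambda$.

Let $u$ be one of the nodes that Lemma 5 provides, so that every node of $\partial u$ is regular. Each binomial ratio is then at least $1-2\epsilon'$. So is the conditional mean, given $\Omega$, of each of the independent factors $\min(W_{j(i)},B')$. By Markov's inequality, whp the exceptional event above has conditional probability at most $N^{2-D}$ for every $u$. Hence
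$$\mathbb E[R_u\mid\Omega]\ge\frac{c_D}2\,N^{-\epsilon/2}(1-2\epsilon')^{|\partial u|}\Big[(1-2\epsilon')^{|\partial u|}-(B')^{|\partial u|}N^{2-D}\Big].$$
Recall that $|\partial u|\le C\log N$. Taking $\epsilon'$ small and then $D$ large makes the right side at least $N^{-\epsilon}$. Lemma 3 gives $\mathrm{err}\ge N^{1-I_0-5\epsilon}$ whp. ∎
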